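# Sharp Limits on the Triggering Threshold for Semi-global Periodic Event-triggered Output Regulation under Power Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the relative threshold $\iota$ of a periodic event-triggered (PET) sensor can be in semi-global output regulation. The plants are in normal form of order $n\ge2$. They have a linear internal model, exponentially fading zero dynamics with polynomial gain, and uncertain nonlinearities growing at most like $|e^{(j-1)}|^{p_j}$ in the derivatives of the error $e$. Transmitted values are exact and the input is unrestricted. If $(j-1)p_j\le n$ for all $j$, every $\iota<1$ works on every bounded initial set under fast enough sampling. Otherwise the best threshold for initial radius $R$ has exact order $R^{-\kappa}$, with an explicit $\kappa>1$, and the exact order of the best sampling period is attained simultaneously. The necessary bounds hold for all causal controllers. We also find the exact order $R^{-\kappa_s}$ for designs that treat the triggering error as sector-bounded noise. For one polynomial family, $\kappa=n-1$ while $\kappa_s=n^2-3n+3$.

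## I. Introduction

Semi-global output regulation asks for a controller that drives the tracking error to zero from a prescribed bounded set of initial states. High-gain observers and internal models are the usual tools [2], [3]. To save communication, a sensor may transmit only when its reading has changed by a given fraction [4]. PET control checks such a condition only at sampling instants [5], [6].

Zheng, Shi and Zhang [1] combined these ideas for strict feedback multi-agent systems. Their Theorem 3 achieves exact regulation with a relative PET mechanism on the measured error. Its proof needs a sufficiently small threshold and sampling period, and their Remark 9 leaves the tuning unquantified. It is natural to ask whether a better controller could remove the smallness of the threshold and, if not, how much it could gain.

The closest earlier results are qualitative. Mazenc, Praly and Dayawansa [7] showed that unmeasured states may escape while the output stays bounded, which obstructs global output feedback. The exponents $n/(j-1)$ go back to their counterexamples. Homogeneous domination treats superlinear growth with continuous measurements [8]. Uncertain sensor gains are treated in [9], [10]. The event-triggered designs in [11], [12] require, respectively, linear growth in the unmeasured states and the output feedback form. The recent funnel controller [13] places the trigger on the input. For logarithmically quantized linear systems, replacing the quantizer by a sector uncertainty loses nothing in quadratic stabilization [14], whereas event times are known to carry useful information [15]. *We know of no earlier result giving the order of the best threshold as a function of the initial radius.*

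Three difficulties arise:

1) A controller can provoke events by moving the output, so a necessary bound must cover all inputs.

2) An event delivers an exact value, while silence delivers only an interval. An optimal design must use this difference.

3) At the critical growth rate, increasing a linear gain no longer weakens the nonlinearity.

For the class defined by Assumptions 1 and 2 below, the contributions are as follows.

- Above the critical growth, the feasible pairs of threshold and sampling period are determined up to constant factors. Necessity already holds for two plants that differ by one sign. For even exponents these are polynomial plants of the class in [1].
- The same question is answered for controllers that must tolerate every sector-bounded error, which is the model used in the proof in [1]. Their best threshold can be smaller by a power of $R$. A new controller reaches the true limit by using a very high gain only when events are certain to be frequent.
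- Up to and including the critical growth, the feasible thresholds are exactly those below one.

Section II states the problem. Section III gives the necessary bounds and Section IV the controllers. Examples and conclusions follow in Sections V and VI. The proofs are in the Appendix.

*Notations.* The positive constants $c,C$ may change from line to line. They depend only on the fixed data of Section II and on the number $\iota_0$ of Lemma 1. We write $A\asymp B$ if $cB\le A\le CB$ for all large $R$. The function $\mathrm{sat}_a$ is the projection onto $[-a,a]$.

## II. Problem formulation and preliminaries

### A. Problem formulation

Consider one follower, written as in [1, Section IV-A] in terms of its error and the derivatives of that error:

$$
\begin{aligned}
\dot z&=f(t,z,\xi),\qquad \dot\xi_j=\xi_{j+1}\quad(j<n),\\
\dot\xi_n&=\phi(t,z,\xi)+b\,(u-\mathbf u(t)),\qquad e=\xi_1 .
\end{aligned}\tag{1}
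$$

The functions $f,\phi$ are continuous and locally Lipschitz in $(z,\xi)$. They absorb the leader signal and the uncertain parameters. The signal $\mathbf u$ is the steady-state input, and $z$ may be absent. For $R\ge1$, the initial set $B_R$ is given by $\|z(0)\|\le R$ and $|\xi_j(0)|\le R$.

The fixed data are $n\ge2$, real exponents $p_1,\dots,p_n>1$, numbers $a\ge1$ and $0<\underline b\le\bar b$, a Hurwitz matrix $M$, a column $N$, a row $\Psi$, and a rate $\gamma\in(0,1/2]$ with $\|\exp(Mt)\|\le C\exp(-2\gamma t)$. Put $E(t)=\exp(-\gamma t)$.

**Assumption 1.** The constant $b$ lies in $[\underline b,\bar b]$. Moreover $|\mathbf u|\le a$ and $\mathbf u=\Psi\theta$, where $\dot\theta=M\theta+N\mathbf u$.

**Assumption 2.** Along every solution,

$$
\|z\|+|\phi|\le a(\zeta+\zeta^{p_1})+a\sum_{j=2}^n\big(|\xi_j|+|\xi_j|^{p_j}\big),\tag{2}
$$

where $\zeta(t)=\max\{(1+\|z(0)\|)E(t),\ \sup_{0\le s\le t}E(t-s)|e(s)|\}$.

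Let $\Sigma$ be the class of all such plants.

**Remark 1.** Assumption 1 is the usual linear internal model. Assumption 2 is not made in [1]. Some growth restriction is needed for a rate in $R$ to exist.

The sensor is mechanism PETM-B of [1], with period $T>0$ and threshold $\iota>0$. It sets $\hat e(0)=e(0)$ and

$$
\hat e(kT)=\begin{cases}e(kT),&|e(kT)-\hat e((k-1)T)|>\iota|e(kT)|,\\ \hat e((k-1)T),&\text{otherwise.}\end{cases}\tag{3}
$$

Time $0$ and the instants of the first case are the *events*. They can be read off the sequence $\hat e$. Every sequence produced by (3) satisfies the sector condition

$$
|\hat e(kT)-e(kT)|\le\iota|e(kT)|.\tag{4}
$$

A *controller* is any rule that maps $\hat e(0),\dots,\hat e(kT)$ to a bounded measurable input on $[kT,(k+1)T)$. It may depend on the data and on $R,\iota,T$. It *regulates* a plant if all solutions from $B_R$ exist for all time and $(z,\xi)\to0$ exponentially.

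The pair $(\iota,T)$ is *admissible* if one controller regulates every plant of $\Sigma$ under (3). It is *sector admissible* if one controller does so for every sequence satisfying (4). Sector admissibility implies admissibility.

**Problem 1.** Describe the admissible and the sector admissible pairs as $R$ grows. In particular, find the suprema $\iota^*(R)$ and $\iota_s^*(R)$ of their thresholds.

### B. Preliminaries

*1) Exponents.* Let $\bar p=\max_jp_j$, $\underline p=\min_jp_j$, and

$$
\sigma=\max\Big\{0,\ \max_{2\le j\le n}\frac{(j-1)p_j-n}{p_j-1}\Big\},\qquad r=n-\sigma.\tag{5}
$$

Then $1<r\le n$, and $\sigma=0$ exactly when $(j-1)p_j\le n$ for all $j$. Rearranging (5) gives

$$
(j-1-\sigma)p_j\le r\qquad(2\le j\le n).\tag{6}
$$

If $\sigma>0$, equality holds for some index, denoted by $q$. In that case define

$$
\kappa=\max\Big\{1+\frac{\sigma p_1}{r},\ \max_{2\le j\le n}\frac{(j-1)p_j}{r}\Big\},\qquad
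\kappa_s=1+\frac{\sigma\bar p}{r}.\tag{7}
$$

By (6), $1<\kappa\le\kappa_s$. The two are equal exactly when $\bar p$ is attained at $j=1$ or at an index with equality in (6).

*2) Useful results.* Both lemmas are proved in Appendix A.

**Lemma 1.** For each $\iota_0\in(0,1)$ there are matrices $F,G,H$ with the following property. For each $b\in[\underline b,\bar b]$ there is a Euclidean norm $V$, with $c\|\cdot\|\le V\le C\|\cdot\|$, such that $\dot V\le-cV$ along

$$
\dot x_j=x_{j+1}\ (j<n),\qquad \dot x_n=bH\chi,\qquad \dot\chi=F\chi+G(1+\delta(t))x_1
$$

whenever $|\delta(t)|\le\iota_0$.

**Lemma 2.** Let $y\in C^n(J)$, where $J$ is an interval of length $\ell$. Suppose $|y^{(n)}|\le L$ on $J$, and $|y|\le h$ at $n$ points of $J$ that are at least $\ell/(2n)$ apart. Then $\ell^i|y^{(i)}|\le C(h+L\ell^n)$ on $J$ for $0\le i<n$.

## III. Limits on the threshold

Consider the two plants

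$$
P_\pm:\qquad e^{(n)}=\pm\sum_{j=1}^n|\xi_j|^{p_j}+\underline b\,u.\tag{8}
$$

Both belong to $\Sigma$. If the $p_j$ are even integers, they are two parameter values of one polynomial plant. With $\dot z=-z$ appended and zero leader output, that plant satisfies the assumptions of [1].

**Theorem 1.** Let $\sigma>0$ and let $R$ be sufficiently large.

1) If a controller prevents finite escape of both plants (8) from $B_R$ under (3), then

$$
\iota\le CR^{-\kappa},\qquad T\le CR^{-\bar p/r}.\tag{9}
$$

2) If it does so for every sequence satisfying (4), then also $\iota\le CR^{-\kappa_s}$.

*Proof.* See Appendix B. ∎

**Remark 2.** The bound on $\iota$ does not involve $T$, so faster sampling cannot compensate for a coarse threshold. The proof of [1, Theorem 3] uses the sensor trigger only through (4). By part 2), no refinement of such an argument can certify a threshold above $CR^{-\kappa_s}$ for (8).

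## IV. PET output feedback controller

### A. Internal model and high-gain loop

All controllers below have the form

$$
u=\mathrm{sat}_a(\Psi\eta)+\bar u,\qquad \dot\eta=M\eta+Nu,\qquad \eta(0)=0.\tag{10}
$$

Thus $e^{(n)}=d+b\bar u$, where $d=\phi+b(\mathrm{sat}_a(\Psi\eta)-\mathbf u)$. As long as $|e|\le CR$ has held since time $0$, (2) gives

$$
|d|\le C\Big(R^{p_1}+\sum_{j\ge2}|\xi_j|^{p_j}\Big).\tag{11}
$$

An initial phase ends at a sampling instant $t_0$, up to which $\chi=0$. Afterwards,

$$
\bar u=\Gamma^nH\chi,\qquad \dot\chi=\Gamma(F\chi+G\psi),\qquad \psi(t)=\hat e(s(t))-\rho(s(t)).\tag{12}
$$

Here $\Gamma(t)$ is a gain, $\rho$ is a smooth reference, and $s(t)\le t$ is a sampling instant. As in dynamic high-gain scaling [11], put

$$
x_j=(e-\rho)^{(j-1)}/\Gamma^{j-1},\qquad V=V(x,\chi).
$$

**Lemma 3.** There is $\mu\in(0,1/(16n)]$, depending only on the data and $\iota_0$, with the following property. Let $t_a\le t_b<t_c$ and $t_b\ge t_0$. On $[t_a,t_c]$ let $\Gamma,W$ be positive Lipschitz functions with

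$$
|\dot\Gamma|\le\mu\Gamma^2,\qquad |\dot W|\le n\mu\Gamma W,\qquad V\le W.
$$

Suppose that $V(t_b)\le W(t_b)/2$ and that, on $[t_b,t_c]$,

$$
\begin{gathered}
s(t)\ge\max\{t_a,\ t-\mu/\Gamma(t)\},\qquad |d-\rho^{(n)}|\le\mu\Gamma^nW,\\
|\psi(t)-x_1(s(t))|\le\iota_0|x_1(s(t))|+\mu W(t).
\end{gathered}\tag{13}
$$

Then $V\le W/2$ on $[t_b,t_c]$.

**Lemma 4.** There is $\delta_0>0$, depending only on the data and $\iota_0$, with the following property. Consider a solution on $[0,\infty)$ satisfying (4) with $\iota\le\iota_0$, and let $\rho^{(i)}=O(E)$ for $0\le i\le n$. Suppose that from some time on $\Gamma$ is constant, $t-s(t)\le\mu/\Gamma$, and

$$
(1+\zeta)^{p_1}\le\delta_0\Gamma^n,\qquad |\xi_j|\le\delta_0\Gamma^{j-1-\sigma}\quad(j\ge2).\tag{14}
$$

Then $(z,\xi,\chi)=O(E)$, and $\eta,u$ are bounded.

*Proof.* Both lemmas are proved in Appendix C. ∎

### B. Case one: $\sigma>0$

The design rests on one observation. The largest gain is needed only when some derivative of $e$ is large. The output is then moving, so the sensor supplies exact values frequently.

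Take $\iota_0=1/2$ and a small $\epsilon>0$ that depends only on the data. Put

$$
K=\epsilon^{-3n/\sigma},\qquad \Gamma_0=KR^{(\kappa-1)/\sigma},\qquad \Gamma_1=KR^{\bar p/r},\qquad \Delta=\Gamma_0^{-\sigma}.\tag{15}
$$

Since $\kappa\le\kappa_s$, we have $1\le\Gamma_0\le\Gamma_1$.

Choose a finite grid in $[-R,R]^n$ that is $\epsilon^3\Gamma_1^{-\sigma}$-dense in the maximum norm. For a grid point $v$, let $\rho_v$ solve $(\frac{d}{dt}+1)^n\rho_v=0$ with $\rho_v^{(j-1)}(0)=v_j$. Define

$$
g_v(t)=\min\Big\{\Gamma_1,\ \max\Big\{\Gamma_0,\ \max_{1\le i<n}\big(|\rho_v^{(i)}(t)|/\Delta\big)^{1/i}\Big\}\Big\}.\tag{16}
$$

Let $t_v$ be the first sampling instant not smaller than $1/(4g_v(0))$.

*Initial phase.* Apply $\bar u=0$. The point $v$ passes its test at time $t_v$ if

$$
|\hat e(s)-\rho_v(s)|\le
\begin{cases}2\epsilon^2\Delta&\text{at all sampling instants }s\le t_v,\\
2\epsilon^2g_v(s)^{-\sigma}&\text{at all events }s\le t_v.\end{cases}\tag{17}
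$$

Accept the first point that passes, breaking ties by a fixed order. Set $t_0=t_v$, $\rho=\rho_v$ and $g=g_v$.

*Feedback phase.* Apply (12) with $\Gamma=g/\mu$. Let $s(t)$ be the last event in

$$
J(t)=[t-\mu^2/g(t),\,t]\cap[0,\infty).
$$

If $J(t)$ contains no event, let $s(t)$ be the last sampling instant.

**Theorem 2.** Consider the class $\Sigma$ with $\sigma>0$. There is $c>0$ such that, for all $R\ge1$ and $T\le cR^{-\bar p/r}$:

1) If $\iota\le cR^{-\kappa}$, the controller above regulates every plant of $\Sigma$ under (3), with all signals bounded.

2) If $\iota\le cR^{-\kappa_s}$, then $(\iota,T)$ is sector admissible.

Together with Theorem 1, this gives

$$
\iota^*(R)\asymp R^{-\kappa},\qquad \iota_s^*(R)\asymp R^{-\kappa_s}.
$$

*Proof.* See Appendix D. ∎

**Remark 3.** Part 1) uses the exactness of the transmitted values. By Theorem 1, arbitrary relative measurement errors above $CR^{-\kappa_s}$ cannot be tolerated. So when $\kappa<\kappa_s$, the sensor must measure much more finely than it needs to report. The constants and the size of the grid are not optimized.

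### C. Case two: $\sigma=0$

A relative threshold gives fine absolute resolution near $e=0$. The controller therefore first pushes the output to zero with $\bar u=-\epsilon\,\mathrm{sign}(\hat e(0))(h-t)^{-n}$, for small $\epsilon$ and $h$. This input dominates even the critical nonlinearities and moves the output by a logarithmically divergent amount. The sign of $e$ changes before time $h$, and (12) then takes over with a constant gain.

**Theorem 3.** Consider the class $\Sigma$ with $\sigma=0$, and let $R\ge1$. For every $\iota<1$, the pair $(\iota,T)$ is sector admissible for all sufficiently small $T$. No pair with $\iota\ge1$ is admissible. Hence $\iota^*(R)=\iota_s^*(R)=1$.

*Proof.* See Appendix E. ∎

No optimality is claimed for the sampling period in this case.

### D. Extension to networks

In [1], a follower subtracts an estimate of the leader output $q_0(\nu)$, where $\dot\nu=A\nu$, the matrix $A$ is skew-symmetric and $q_0$ is smooth. Theorem 1 applies to that architecture by taking $q_0=0$.

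For the positive results, let $\nu$ lie in a fixed compact set. Suppose that a distributed observer supplies a continuous estimate $\nu_0$ with $\|\nu_0-\nu\|\le CE$, independently of the follower states. Pass it through the filters

$$
\dot\nu_l=A\nu_l+\nu_{l-1}-\nu_l,\qquad \nu_l(0)=0,\qquad l=1,\dots,n.
$$

Then $\omega=q_0(\nu)-q_0(\nu_n)$ is $C^n$, and $|\omega^{(i)}|\le CE$ for $i\le n$. Since $\zeta\ge E$, the measured error $e+\omega$ satisfies (1) and (2) with a larger $a$, and its initial radius is at most $R+C$. Theorems 2 and 3 thus apply to each follower with the same exponents.

## V. Examples

*1) Lorenz agents.* Take the followers simulated in [1]. The deviations of $z_{i1}$ and $z_{i2}$ from steady state are $O(\zeta)$ and $O(\zeta+\zeta^2)$. It follows that $|\phi|\le C(\zeta+\zeta^3+|\xi_2|)$, so one may take $(p_1,p_2)=(3,2)$ and $\sigma=0$. The simulations in [1] use thresholds up to $0.2$. With the controller of Theorem 3 and fast enough sampling, every threshold below one works.

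*2) A second order plant.* For $\ddot e=\pm(e^2+\dot e^4)+u$, we have $\sigma=2/3$, $r=4/3$ and $\kappa=\kappa_s=3$. The best threshold and the best period both have order $R^{-3}$.

*3) The cost of the sector model.* Let $n\ge3$ and

$$
e^{(n)}=\pm\big(e^2+\dot e^{\,2n-2}+\ddot e^{\,2}+\dots+(e^{(n-1)})^2\big)+u.
$$

Here $\sigma=n-2$ and $r=2$. Therefore

$$
\iota^*(R)\asymp R^{-(n-1)},\qquad \iota_s^*(R)\asymp R^{-(n^2-3n+3)},
$$

and the best period has order $R^{-(n-1)}$ in both models. For $n=5$, a sector argument can certify at most order $R^{-13}$, while the true limit is $R^{-4}$.

## VI. Conclusions

For the class $\Sigma$, the relative threshold must shrink with the initial radius exactly when some $p_j$ exceeds $n/(j-1)$. In that case its best order is $R^{-\kappa}$, and sector arguments miss this order whenever $\kappa<\kappa_s$. Sharp orders for growth bounds with mixed monomials, and the best sampling period at critical growth, remain open.

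## Appendix

### A. Proof of Lemmas 1 and 2

*Lemma 1.* Replace $x$ by $x/b$. The loop then consists of the plant $1/s^n$, the controller, and a measurement gain in $[\underline b(1-\iota_0),\bar b(1+\iota_0)]$. Write this gain as $\vartheta(1+\delta')$, where $\vartheta$ is the midpoint and $|\delta'|\le\delta_1<1$. Put

$$
Q_0(s)=(1+s)^{-n-1},\qquad S(s)=\prod_{l=1}^n\big(1-Q_0(\lambda^ls)\big),\qquad Q=1-S.
$$

For $s$ on the imaginary axis, at most one of the numbers $\lambda^l|s|$ lies in $(\lambda^{-1/2},\lambda^{1/2})$. Every other factor of $S$ is within $O(\lambda^{-1/2})$ of $0$ or $1$, and all factors are bounded by $2$. Thus $Q(s)$ is within $O(\lambda^{-1/2})$ of $1$, of $0$, or of some $Q_0(\lambda^ls)$. Fix $\lambda$ so large that $\delta_1\|Q\|_\infty<1$.

The function $S$ has a zero of order $n$ at the origin, $S(\infty)=1$, and $Q$ has relative degree $n+1$. Hence $-s^nQ/(\vartheta S)$ is strictly proper. Let $(F,G,H)$ be a minimal realization of it.

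For $\delta'=0$, the four closed-loop transfer functions are, up to constant factors, $S$, $Q$, $S/s^n$ and $s^nQ$. All are stable, so the closed-loop matrix $\mathcal A$ is Hurwitz. In general the matrix is $\mathcal A+\delta'\mathcal B\mathcal C$, where $\mathcal C(sI-\mathcal A)^{-1}\mathcal B=-Q$. By the strict bounded real lemma [16], $\delta_1\|Q\|_\infty<1$ implies that some $P>0$ satisfies

$$
\mathcal A^TP+P\mathcal A+P\mathcal B\mathcal B^TP+\delta_1^2\mathcal C^T\mathcal C<0.
$$

By Young's inequality, the $P$-norm of $(x/b,\chi)$ is the required $V$.

*Lemma 2.* Rescale to $\ell=1$. The Taylor polynomial of degree $n-1$ approximates $y$ and its first $n-1$ derivatives to within $L$. It is bounded by $h+L$ at the $n$ points, so Lagrange's formula bounds its coefficients by $C(h+L)$. ∎

### B. Proof of Theorem 1

The first step applies the test function method of [17] to the difference of the two plants, which removes the input.

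*Step 1) An estimate valid for every input.* Let $e_\pm$ solve (8) on $[0,h]$ with the same input, and let $\xi_j^+(0)\ge\xi_j^-(0)$ for all $j$. Then

$$
(e_+-e_-)^{(n)}=\Phi:=\sum_j\big(|\xi_j^+|^{p_j}+|\xi_j^-|^{p_j}\big).
$$

We claim that

$$
\int_0^{h/2}\Phi\,dt\le Ch^{1-r},\qquad \int_0^h(h-t)^{q-2}|\xi_q^\pm|\,dt\le Ch^\sigma.\tag{18}
$$

Put $p=p_q$, $p'=p/(p-1)$ and $l=n-q+1$. Equality in (6) gives $r=lp'$ and $(q-1)p=r+\sigma p>r$. Fix $\alpha$ with $r-1<\alpha<(q-1)p-1$, and let $I=\int_0^h\Phi\,(h-t)^\alpha dt$.

The function $D=\xi_q^+-\xi_q^-$ satisfies $D^{(l)}=\Phi\ge c|D|^p$. Integrate by parts $l$ times. The boundary terms at $h$ vanish because $\alpha>l-1$, and those at $0$ are nonpositive. Hölder's inequality gives

$$
I\le C\int_0^h|D|(h-t)^{\alpha-l}dt\le CI^{1/p}\Big(\int_0^h(h-t)^{\alpha-r}dt\Big)^{1/p'}.
$$

Hence $I\le Ch^{\alpha+1-r}$, which implies the first bound in (18). By Hölder's inequality again, the second integral in (18) is at most

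$$
I^{1/p}\Big(\int_0^h(h-t)^{(q-2-\alpha/p)p'}dt\Big)^{1/p'}\le Ch^{q-1-r/p}=Ch^\sigma.
$$

The last integral converges because $\alpha<(q-1)p-1$.

*Step 2) The first event must come early.* Fix $m\in\{1,\dots,n\}$. Start $P_\pm$ with $\xi_1=R$ and, if $m\ge2$, with $\xi_m=\pm R$. All other coordinates are zero.

Let $\tau\in[T,\infty]$ be the first positive event of either loop. The two inputs agree on $[0,\tau)$. For $h\le\min\{\tau,1\}$, Taylor's formula and (18) give

$$
|e_\pm(h)-R|\le Ch^\sigma+\mathbf 1_{m\ge2}\,Rh^{m-1}.\tag{19}
$$

If $m=1$, this shows that $e_\pm\ge R/2$ for large $R$. If $m\ge2$, then $\Phi\ge0$ shows that $\xi_m^+-\xi_m^-\ge2R$. In both cases $\Phi\ge cR^{p_m}$ on $[0,\min\{\tau,1\}]$. For large $R$, the first bound in (18) now gives

$$
T\le\tau\le CR^{-p_m/r}.
$$

*Step 3) The threshold.* At time $\tau$, one of the loops satisfies $\iota|e(\tau)|<|e(\tau)-R|$. By (19), $e(\tau)\ge R/2$ for large $R$, and

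$$
\iota\le CR^{-1-\sigma p_m/r}+\mathbf 1_{m\ge2}\,CR^{-(m-1)p_m/r}.
$$

For $m\ge2$ the second term dominates, by (6). Taking the best $m$ in each bound proves (9).

*Step 4) Sector errors.* If $\bar p\in\{p_1,p_q\}$, then $\kappa_s=\kappa$ and part 1) suffices. Otherwise $\bar p=p_m>p_q$ for some $m\ge2$, and (6) forces $m<q$.

Start both plants with $\xi_1=\xi_m=R$ and all other coordinates zero. Give the controller of $P_+$ its exact samples. Give the controller of $P_-$ the same numbers until the first sampling instant $\tau$ at which $|e_+-e_-|>\iota|e_-|$, and its own exact samples from then on. Both sequences satisfy (4), and the inputs agree on $[0,\tau)$.

Let $h=\min\{\tau,1\}$. For $t\le h/2$, (18) and (6) give

$$
|\xi_m^\pm(t)-R|\le h^{q-m-1}\int_0^{h/2}|\xi_q^\pm|\,ds\le Ch^{\sigma+1-m}\le Ch^{-r/\bar p}.
$$

If the last expression exceeds $R/2$, then $h\le CR^{-\bar p/r}$. If it does not, then $\Phi\ge cR^{\bar p}$ on $[0,h/2]$, and (18) gives the same bound. Hence $\tau\le CR^{-\bar p/r}$ for large $R$.

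Estimate (19) still holds, so $e_-(\tau)\ge R/2$. The two Taylor polynomials coincide, so (18) gives $|e_+(\tau)-e_-(\tau)|\le C\tau^\sigma$. Therefore $\iota\le C\tau^\sigma/R\le CR^{-\kappa_s}$. ∎

### C. Proof of Lemmas 3 and 4

*Lemma 3.* Here the constants do not depend on $\mu$. The function $1/\Gamma$ is $\mu$-Lipschitz. Hence $\Gamma\le2\Gamma(t)$ and $W\le2W(t)$ on $[s(t),t]$. Since $\dot x_1=\Gamma x_2$,

$$
|x_1(s(t))-x_1(t)|\le C\mu W(t).
$$

Thus $\psi=(1+\delta(t))x_1+O(\mu W)$ with $|\delta|\le\iota_0$.

The dynamics of $(x,\chi)$ are therefore $\Gamma$ times those of Lemma 1, plus three perturbations. These come from the remainder in $\psi$, the terms $-(j-1)(\dot\Gamma/\Gamma)x_j$, and $\Gamma^{1-n}(d-\rho^{(n)})$. Each is $O(\mu\Gamma W)$. So, almost everywhere,

$$
\frac{d}{dt}\frac VW\le\Gamma\Big(-c\frac VW+C\mu\Big).
$$

Choose $\mu$ with $C\mu\le c/2$. From now on $\mu$ is fixed and is absorbed into the constants.

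*Lemma 4.* Let the hypotheses hold from $t_a\ge t_0$ on, and put $t_b=t_a+\mu/\Gamma$. Let $W=DE$, with $D$ so large that $V\le W/2$ on $[t_a,t_b]$. Below, $L$ denotes constants that may depend on the solution, but not on $D$ or $t_c$.

Suppose $V\le W$ on $[t_a,t_c]$. On this interval,

$$
|\xi_j|\le C\Gamma^{j-1}W+LE,\qquad \zeta\le CW+LE.
$$

By (14) and (6), we have $\Gamma^{-1}\le\delta_0^{1/n}$, $\zeta^{p_1-1}\le\delta_0\Gamma^n$, and

$$
|\xi_j|^{p_j-1}\Gamma^{j-1}\le\delta_0^{p_j-1}\Gamma^{(j-1-\sigma)p_j+\sigma}\le\delta_0^{p_j-1}\Gamma^n\qquad(j\ge2).
$$

With $\delta_2=\delta_0^{1/n}+\delta_0^{\underline p-1}$, (2) yields

$$
|\phi|+|\xi_n|\le C\delta_2\Gamma^nW+LE.\tag{20}
$$

As in [1], put $\tilde\eta=\eta-\theta-b^{-1}N\xi_n$. Then

$$
\dot{\tilde\eta}=M\tilde\eta+b^{-1}MN\xi_n-b^{-1}N\phi,
$$

so $\|\tilde\eta\|$ obeys a bound of the form (20). Since $|\mathbf u|\le a$,

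$$
|\mathrm{sat}_a(\Psi\eta)-\mathbf u|\le|\Psi(\eta-\theta)|\le C(\|\tilde\eta\|+|\xi_n|).
$$

Hence $|d-\rho^{(n)}|\le C\delta_2\Gamma^nW+LE$. By (4), also $|\psi-x_1(s(t))|\le\iota_0|x_1(s(t))|+LE$.

Choose $\delta_0$ so small that $C\delta_2\le\mu/2$ and $\gamma\le n\mu\delta_0^{-1/n}$. Then take $D\ge2L/\mu$. Lemma 3 improves $V\le W$ to $V\le W/2$, so by continuity $V\le W$ for all $t\ge t_a$. The conclusions follow from (2) and the bound on $\tilde\eta$. ∎

### D. Proof of Theorem 2

Assume

$$
\iota R\le\epsilon^3\Delta,\qquad T\le\epsilon/\Gamma_1.\tag{21}
$$

Once $\epsilon$ is fixed, these are the hypotheses of part 1). Throughout, $\epsilon$ is decreased as needed, depending only on the data.

*Step 1) Properties of the gain.* Fix a grid point and drop the index $v$. We have $|\rho^{(i)}|\le CR\exp(-t/2)$ for $0\le i\le n$. By (7) and (15),

$$
R^{p_1}\le\epsilon^3\Gamma_0^r=\epsilon^3\Delta\Gamma_0^n,\qquad R^{\bar p}\le\epsilon^3\Gamma_1^r.\tag{22}
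$$

**(a)** *The function $g$ is locally Lipschitz, $|\dot g|\le g^2$, and $1/6\le t_vg\le1$ on $[0,t_v]$.*

Local Lipschitz continuity follows from (16). Where $\Gamma_0<g<\Gamma_1$, (16) and (22) give $|\rho^{(i)}|\le\Delta g^i$ for $1\le i\le n$, with equality for some $i<n$. Differentiating that equality gives $|\dot g|\le g^2$ almost everywhere on this set. Elsewhere $\dot g=0$ almost everywhere. So $1/g$ is $1$-Lipschitz, and the last claim follows from $1/4\le t_vg(0)\le1/2$.

**(b)** *Let $0<\delta\le1$, and suppose $|(e-\rho)^{(i)}|\le\delta g^{i-\sigma}$ on $[0,t]$ for $0\le i<n$. Then, on $[0,t]$,*

$$
|e|\le CR,\qquad |d|+|\rho^{(n)}|\le C(\epsilon^3+\delta^{\underline p})g^r,
$$

*and $|\hat e-e|\le C\epsilon^3\Delta$ at the sampling instants.*

The bounds on $e$ and $\hat e-e$ follow from $|\rho|\le CR$, (4) and (21). By (6), (11) and (22), it remains to prove $|\rho^{(j-1)}|^{p_j}\le C\epsilon^3g^r$ for $j\ge2$. If $g=\Gamma_1$, this follows from (22). Otherwise put $\beta=\min\{1,r/((j-1)p_j)\}$. Then

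$$
|\rho^{(j-1)}|\le C\min\{R,\Delta g^{j-1}\}\le CR^{1-\beta}(\Delta g^{j-1})^\beta=C\epsilon^{3n\beta}R^{1-\beta\kappa}g^{(j-1)\beta}.
$$

The claim follows because $\beta\kappa\ge1$, $(j-1)\beta p_j\le r$ and $n\beta p_j\ge1$.

**(c)** *If $J(t)$ contains no event and $|\hat e-\rho|\le\sqrt\epsilon\,\Delta$ at its sampling instants, then $g(t)=\Gamma_0$.*

Time $0$ is an event, so $J(t)$ has its full length $\ell=\mu^2/g(t)$. By (21), it contains $n$ sampling instants at least $\ell/(2n)$ apart, and $\hat e$ has the same value at all of them. Apply Lemma 2 to $\rho$ minus this value. With (22),

$$
\ell^i|\rho^{(i)}(t)|\le C(\sqrt\epsilon\,\Delta+R\ell^n)\le C\sqrt\epsilon\,\Delta\qquad(1\le i<n).
$$

Thus $|\rho^{(i)}(t)|<\Delta g(t)^i$ for all these $i$. By (16), this forces $g(t)=\Gamma_0$.

*Step 2) Some point passes.* Let $v_*$ be a grid point nearest to $\xi(0)$, with associated $\rho_*,g_*,t_*$. Consider the solution with $\bar u=0$. We claim that on $[0,t_*]$,

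$$
|(e-\rho_*)^{(i)}|\le\epsilon^2g_*^{i-\sigma}\qquad(0\le i<n).\tag{23}
$$

At time $0$ this holds with $\epsilon^3$ in place of $\epsilon^2$. While it holds, (a) and (b) give

$$
|(e-\rho_*)^{(n)}|\le C(\epsilon^3+\epsilon^{2\underline p})\,t_*^{-r}.
$$

Integration bounds the left side of (23) by $C(\epsilon^3+\epsilon^{2\underline p})t_*^{\sigma-i}$. By (a), this is less than half of the right side. So (23) holds up to $t_*$.

By (23) and (b), $v_*$ passes (17) unless a point was accepted earlier. Hence $t_0\le t_*$. On $[0,t_0]$ we have $|e^{(n)}|\le C\epsilon^2t_*^{-r}\le C\epsilon^2t_0^{-r}$, and $|\hat e-e|\le C\epsilon^3\Delta$ at the sampling instants.

*Step 3) The accepted point is accurate.* From now on $\rho$ and $g$ belong to the accepted point. By Step 2, (22) and $t_0\le1/\Gamma_0$,

$$
|(e-\rho)^{(n)}|\le C\epsilon^2t_0^{-r}\quad\text{on }[0,t_0].
$$

Apply the rule defining $s(\cdot)$ at the times $it_0/n$, $i=1,\dots,n$, and call the results $s_i$. By (a), the windows have length at most $6\mu^2t_0\le t_0/(2n)$. So the $s_i$ are at least $t_0/(2n)$ apart.

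If $s_i$ is an event, (17) and (a) give $|(e-\rho)(s_i)|\le C\epsilon^2t_0^\sigma$. If it is not, (17) and (c) give $g(it_0/n)=\Gamma_0$. Then $\Delta\le Ct_0^\sigma$ by (a), and

$$
|(e-\rho)(s_i)|\le3\epsilon^2\Delta\le C\epsilon^2t_0^\sigma.
$$

Lemma 2 now yields $|(e-\rho)^{(i)}|\le C\epsilon^2g^{i-\sigma}$ on $[0,t_0]$ for $0\le i<n$. With $\Gamma=g/\mu$ and $W=\epsilon g^{-\sigma}$, it follows that $V\le W/2$ on $[0,t_0]$.

*Step 4) The bound persists.* Suppose $V\le W$ on $[0,t_c]$. We check Lemma 3 with $t_a=0$ and $t_b=t_0$. The bounds on $\dot\Gamma$ and $\dot W$ follow from (a), and $s(t)\in J(t)$. By (b) with $\delta=C\epsilon$,

$$
|d-\rho^{(n)}|\le C(\epsilon^3+\epsilon^{\underline p})g^r\le\mu^{1-n}\epsilon g^r=\mu\Gamma^nW.
$$

Also $|\hat e-\rho|\le C\epsilon\Delta\le\sqrt\epsilon\,\Delta$ at the sampling instants.

If $s(t)$ is an event, then $\psi(t)=x_1(s(t))$. If it is not, (c) gives $W(t)=\epsilon\Delta$, and

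$$
|\psi(t)-x_1(s(t))|\le C\epsilon^3\Delta\le\mu W(t).
$$

Thus (13) holds and $V\le W/2$. By continuity, this bound holds as long as the solution exists. It bounds $\xi$ and $\chi$, hence also $z$, $u$ and $\eta$. So the solution exists for all time.

*Step 5) Convergence.* The reference and its derivatives tend to zero. So eventually $g=\Gamma_0$ and $|\xi_j|\le C\epsilon\Gamma^{j-1-\sigma}$. Moreover $(1+\zeta)^{p_1}\le CR^{p_1}\le C\epsilon^3\Gamma^n$. Lemma 4 proves part 1).

*Step 6) Sector errors.* Replace $\kappa$ by $\kappa_s$ in (15). Then $\Gamma_0=\Gamma_1$ and $g\equiv\Gamma_0$. Keep only the first test in (17), and let $s(t)$ always be the last sampling instant. Steps 2 to 5 apply with every instant treated as a non-event. That case used only (4) and the conclusion $g=\Gamma_0$ of (c), which now holds identically. Condition (21) becomes the hypothesis of part 2). ∎

### E. Proof of Theorem 3

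*Step 1) Parameters.* Let $\iota<1$. Take $\iota_0=\iota$, $\rho=0$ and a small $\epsilon$. Put $h=\epsilon^2R^{-p_1}$ and $\lambda(t)=1/(h-t)$. Then $\lambda\ge1$ and $R\le R^{p_1}\le\epsilon^2\lambda$ on $[0,h)$. The increasing function

$$
I(t)=\int_0^t\frac{(t-s)^{n-1}}{(n-1)!}\lambda(s)^n\,ds
$$

tends to infinity as $t\uparrow h$, by monotone convergence. Choose $h'<h$ with $\underline b\epsilon I(h')\ge4R$. Put $\Gamma=2/(h-h')$ and let $T\le\mu/\Gamma$. Then $h'+T<h$, and $\lambda\le\Gamma$ on $[0,h'+T]$.

*Step 2) Reaching zero.* By (4), $\hat e$ and $e$ have the same sign at sampling instants. If $\hat e(0)=0$, set $t_0=0$. Then $V(0)\le C\epsilon$.

Otherwise assume $\hat e(0)>0$, the other case being symmetric. Apply $\bar u=-\epsilon\lambda^n$ until the first sampling instant $t_0$ with $\hat e(t_0)\le0$. We claim that

$$
|d|\le\tfrac12\underline b\epsilon\lambda^n\qquad\text{for }t\le\min\{t_0,h'+T\}.\tag{24}
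$$

At time $0$ this holds strictly, by (11), $R^{p_1}\le\epsilon^2\lambda$ and $(j-1)p_j\le n$. While it holds,

$$
-C\epsilon\lambda^n\le e^{(n)}\le-\tfrac12\underline b\epsilon\lambda^n.
$$

Integration gives

$$
|\xi_j|\le C\epsilon\lambda^{j-1}\quad(j\ge2),\qquad e(t)\le2R-\tfrac12\underline b\epsilon I(t).\tag{25}
$$

The error was positive at the preceding sampling instant, so $e\ge-C\epsilon\Gamma T\ge-C\epsilon$. Hence $|e|\le2R$, and (11) gives $|d|\le C(\epsilon^2+\epsilon^{\underline p})\lambda^n$. This improves (24), which therefore persists by continuity.

By (25), $e\le0$ from time $h'$ on, so $t_0\le h'+T$. At that instant $-C\epsilon\le e\le0$ and $|\xi_j|\le C\epsilon\Gamma^{j-1}$. In all cases, then, $V(t_0)\le C_1\epsilon$ with $C_1$ independent of $\epsilon$.

*Step 3) Feedback.* Apply (12) with the constant gain $\Gamma$, taking $s(t)$ to be the last sampling instant. Put $W=2C_1\epsilon$. While $V\le W$, (11) gives

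$$
|d|\le C(\epsilon^2+\epsilon^{\underline p})\Gamma^n\le\mu\Gamma^nW.
$$

The rest of (13) follows from (4) and $T\le\mu/\Gamma$. Lemma 3 with $t_a=t_b=t_0$ shows that $V\le W/2$ persists, so the solution exists for all time. For small $\epsilon$, (14) holds, and Lemma 4 gives regulation.

*Step 4) Thresholds $\iota\ge1$.* Start the plant $e^{(n)}=\underline b u$ from $e(0)=0$ and $\dot e(0)=\pm1$, with all other derivatives zero. Since $\hat e(0)=0$, the condition in (3) is never met. Both solutions receive the same input, and their errors differ by $2t$. They cannot both converge. ∎
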